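# THE MEASUREMENT OVERHEAD OF WEIGHTED ℓ₁ MINIMIZATION WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many measurements beyond the sparsity $k$ are needed for weighted $\ell_1$ minimization to recover every signal on a fixed support. The weights are arbitrary positive numbers, independent of the sensing matrix. We show that an explicit function $D$ of the weights governs this overhead.

For matrices with i.i.d. centered subgaussian entries, $k+C(D+\ln\epsilon^{-1})$ measurements give the weighted null space property with probability $1-\epsilon\ge1/2$. The coefficient of $k$ is one. For Gaussian matrices we give explicit constants, remove the term $\sqrt{k\ln\epsilon^{-1}}$ of earlier bounds, and prove that the order $D$ is optimal. We also determine the Gaussian failure probability within a factor $C^{m-k+1}$, for every number $m$ of measurements with $k\le m<n$, where $n$ is the signal length.

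***Index Terms*—** Compressed sensing, null space property, side information, subgaussian matrices, weighted $\ell_1$ minimization.

## 1. INTRODUCTION

In compressed sensing, a vector $x^\star\in\mathbb R^n$ supported on a set $\Lambda$ of size $k$ is reconstructed from $y=Ax^\star\in\mathbb R^m$. A reference signal $w$ that resembles $x^\star$ can be turned into weights $v_i>0$, and one then solves

$$\min_{x\in\mathbb R^n}\sum_i v_i|x_i|\quad\text{s.t. }Ax=y.\tag{1}$$

Even a decoder that knows $\Lambda$ needs $k$ measurements. The value of the side information is therefore measured by the *overhead* $m-k$.

Ravazzi and Magli [1] obtain the weights from a Laplace mixture model (2LMM). Their main result [1, Theorem 2] is a condition for the null space property (NSP) of Gaussian matrices. Mansour and Saab [2, Theorems 5 and 13] prove conditions of the same kind for two-valued weights. These results use Gordon's escape theorem [3] and have the form

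$$\frac{m}{\sqrt{m+1}}\ge\sqrt{k}+(\text{nonnegative terms})+\sqrt{2\ln\epsilon^{-1}}.\tag{2}$$

They ask for an overhead of at least $2\sqrt{2k\ln\epsilon^{-1}}$, however good the weights are. Yet the first experiment in [1] succeeds with $k=70$ and $m=80$.

Other approaches do not close this gap. Conic integral geometry [4, 5] gives sharp Gaussian thresholds for one sign pattern, whereas the NSP involves $2^k$ patterns. Stojnic [6] treats all signs, for equal weights and asymptotically with $k$ proportional to $n$. For subgaussian matrices, deviation inequalities [7] multiply $k$ by an unspecified constant, and universality laws [8] allow an error $o(n)$. Both losses can be much larger than the overhead.

In this paper we estimate the overhead itself, for arbitrary weights and in finite dimensions. Theorem 1 bounds it for subgaussian matrices. Theorem 2 gives an explicit Gaussian bound whose overhead has no $\sqrt k$ term. Theorem 3 gives a Gaussian converse and a two-sided formula for the failure probability. As an application, we find the scale of the mixture parameters at which exactly $k$ Gaussian measurements suffice when the support estimate is correct.

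## 2. WEIGHTS AND OVERHEAD

### 2.1. Weights from the mixture model

The method of [1] has parameters $0<\alpha<\beta$ and a sparsity estimate $K$. Put $\omega=\alpha/\beta$, and let $T$ index the $K$ largest $|w_i|$. The weights are $v_i=\omega$ on $T$ and, outside $T$,

$$v_i=\pi_i+(1-\pi_i)\omega,\qquad \pi_i=\Big(1+\tfrac{\omega K}{n-K}\,\mathrm e^{|w_i|(1/\alpha-1/\beta)}\Big)^{-1}.\tag{3}$$

Thus $v_i\ge1/2$ for $i\notin T$ if $K\le n/2$ and $|w_i|\le\alpha\ln\omega^{-1}$. Our theorems hold for any fixed $v\in(0,\infty)^n$ and any fixed nonempty $\Lambda$.

**Definition 1.** *The matrix $A$ has the $(v,\Lambda)$-NSP if $\sum_{i\in\Lambda}v_i|h_i|<\sum_{i\notin\Lambda}v_i|h_i|$ for all $h\in\mathrm{Ker}(A)\setminus\{0\}$. We write $P_{\rm f}$ for the probability that this property fails.*

For the weights of [1], this is a rearrangement of [1, Definition 1]. It is equivalent to the unique recovery by (1) of every vector supported on $\Lambda$.

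We call $A$ *subgaussian* if its entries are i.i.d. and subgaussian, with mean zero and variance one. We call it *Gaussian* if they are standard normal. The positive constants $c,C$ may change from line to line. They depend only on the subgaussian moment, and are absolute in the Gaussian case.

### 2.2. Quantities that govern the overhead

Choose a set $F$ with $\Lambda\subset F\subsetneq[n]$, such as $\Lambda$ or $\Lambda\cup T$. Let $a\in\mathbb R^F$ equal $v$ on $\Lambda$ and zero elsewhere. Let $b_1\le\dots\le b_N$ be the weights outside $F$, where $N=n-|F|$. For a standard normal $g$, put $\psi(u)=\mathbb E(|g|-u)_+^2$. Direct integration gives

$$c\,\mathrm e^{-u^2}\le\psi(u)\le \mathrm e^{-u^2/2}\min\{1,Cu^{-2}\},\qquad u\ge0.\tag{4}$$

**Definition 2.** *The overhead parameter is*

$$D=D_F=\min_{t\ge0}\Big\{2\sqrt{2/\pi}\,t\|a\|_1+t^2\|a\|_2^2+\sum_{j=1}^N\psi(tb_j)\Big\}.\tag{5}$$

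*For $|F|\le m<n$, put $d=m-|F|+1\in[1,N]$ and $\lambda_j=1+\ln\max\{1,j/d\}$. Define*

$$\mu=\frac{\|a\|_1}{d}+\frac{\|a\|_2}{\sqrt d},\qquad \tau=\max_{j\ge d}\frac{\sqrt{\lambda_j}}{b_j},\qquad \rho_i=\mu\max\{\tau,1/b_i\}\quad(i\le d).$$

We have $0<D\le N$ and $\rho_1\ge\dots\ge\rho_d$. The number $|F|+D$ is the usual duality bound on the squared Gaussian width, as in [2, 6].

## 3. RECOVERY WITH PRIOR INFORMATION

**Theorem 1.** *Let $A$ be subgaussian and $|F|\le m<n$. Then*

$$P_{\rm f}\le\min\big\{(C\rho_1)^d,\ (CD/d)^{d/4}\big\}+C\mathrm e^{-cm}.\tag{6}$$

*For $\epsilon\le1/2$, every $m\ge|F|+C(D+\ln\epsilon^{-1})$ gives $P_{\rm f}\le\epsilon$.*

An exponential term is unavoidable in (6), since two columns of a sign matrix coincide with probability $2^{-m}$.

**Theorem 2.** *Let $A$ be Gaussian and $\ell=m-|F|-1>D$. Then*

$$P_{\rm f}\le (D/\ell)^{\ell/2}\,\mathrm e^{(\ell-D)/2}.\tag{7}$$

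*In particular, for $\epsilon\in(0,1)$, we have $P_{\rm f}\le\epsilon$ whenever*

$$m\ge|F|+1+D+2\sqrt{D\ln\epsilon^{-1}}+\tfrac23\ln\epsilon^{-1}.\tag{8}$$

**Theorem 3.** *Let $A$ be Gaussian, $F=\Lambda$ and $k\le m<n$. Then*

$$c^d\prod_{i=1}^d\min\{1,\rho_i\}\le P_{\rm f}\le C^d\prod_{i=1}^d\min\{1,\rho_i\},\tag{9}$$

$$1-P_{\rm f}\le(Cd/D)^{d/4}.\tag{10}$$

The proofs are in Section 4. The NSP always fails for $m<k$, and $D_\Lambda\le n-k$. Hence (8) and (10) identify the order of the overhead.

**Corollary 1.** *For Gaussian matrices, the least $m$ with $P_{\rm f}\le1/2$ satisfies*

$$c(1+D_\Lambda)\le m-k+1\le C(1+D_\Lambda).$$

To compare with [1, Theorem 2], take $F=\Lambda\cup T$ and suppose $b_1\ge1/2$. The choice $t^2=8\ln(\mathrm en/k)$ in (5) gives

$$\sqrt{|F|+D}\le\sqrt{|F|}+\|a\|_2\sqrt{8\ln(\mathrm en/k)}+C\sqrt{k/\ln(\mathrm en/k)}.$$

With these values of its constants, condition (11) of [1] therefore implies

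$$m/\sqrt{m+1}\ge\sqrt{|F|+D}+\sqrt{2\ln\epsilon^{-1}}.$$

For $\epsilon\le1/2$ this implies (8). The deviation term $2\sqrt{2(|F|+D)\ln\epsilon^{-1}}$ has been reduced to $2\sqrt{D\ln\epsilon^{-1}}$.

Some lower bound on the outer weights is in fact needed in [1, Theorem 2]. If $K=k$, $\pi=0$ on $\Lambda$ and $\pi=\omega^2$ elsewhere, its condition asks for $O(k)$ measurements as $\omega\to0$. All weights then lie in $[\omega,2\omega]$, so (4) gives $D_\Lambda\ge ck\ln(n/k)$ for large $n/k$. Our theorems need no such restriction.

**Corollary 2.** *Use the weights (3). Assume that $\Lambda\cup T\ne[n]$ and that $v_j\ge1/2$ outside $\Lambda\cup T$. Put $s=|\Lambda\setminus T|$ and $L=\ln(\mathrm e+n/(\omega k+s))$.*

*(a) If $A$ is subgaussian and $\epsilon\le1/2$, then $P_{\rm f}\le\epsilon$ for*

$$m\ge K+C\big(\omega k\sqrt L+(\omega^2k+s)L+\ln\epsilon^{-1}\big).$$

*(b) If $A$ is subgaussian, $\Lambda\subset T$ and $m=K$, then $P_{\rm f}\le C\omega k\sqrt{\ln(\mathrm en)}+C\mathrm e^{-cK}$.*

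*(c) If $A$ is Gaussian, $T=\Lambda$ and $m=k$, then $P_{\rm f}$ is within constant factors of $\min\{1,\omega k\sqrt{\ln(\mathrm e(n-k))}\}$.*

*Proof.* Take $F=\Lambda\cup T$. Then $|F|=K+s$, $\|a\|_1\le\omega k+s$ and $\|a\|_2^2\le\omega^2k+s$. For $t^2=8L$, the sum in (5) is at most $\omega k+s$. This gives (a) by Theorem 1. In (b) and (c) we have $d=1$ and $1\le\rho_1/(\omega k\sqrt{\ln(\mathrm eN)})\le4$. Apply (6) and (9). ∎

Parts (b) and (c) quantify the suggestion in [1] that $K$ measurements suffice when $\alpha\approx0$.

## 4. PROOFS

Let $A_J$ be the submatrix with columns in $J$. Let $B$ collect the columns outside $F$, in the order of the $b_j$, and put $\|\xi\|_b=\sum_jb_j|\xi_j|$. If the NSP fails, there is $(x,\xi)\ne0$ with

$$A_Fx+B\xi=0,\qquad\sum_ia_i|x_i|\ge\|\xi\|_b.\tag{11}$$

For $F=\Lambda$ the converse also holds.

### 4.1. Known estimates

Let $\chi_p$ denote the norm of a standard Gaussian vector in $\mathbb R^p$. For $0<q\le p/2$ and $0<u\le1$, its density gives

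$$\mathbb E(\chi_p/\sqrt p)^{\pm q}\le C^q,\qquad\mathbb P(\chi_p\le u\sqrt p)\ge(cu)^p.\tag{12}$$

We use two estimates of Rudelson and Vershynin. By [9, Theorem 1.1], a subgaussian $m\times p$ matrix with $p\le m$ satisfies, for all $u>0$,

$$\mathbb P\big(s_{\min}\le u(\sqrt m-\sqrt{p-1})\big)\le(Cu)^{m-p+1}+\mathrm e^{-cm}.\tag{13}$$

Next, let $H$ be the span of $m-l$ columns of $A$, where $1\le l\le cm$, and let $Q$ project onto $H^\perp$. Outside an event of probability $C\mathrm e^{-cm}$ determined by these columns, $Q$ has rank $l$ and

$$\sup_{x\in\mathbb R^m}\mathbb P\big(\|Q(X-x)\|_2\le u\sqrt l\mid Q\big)\le(Cu)^l\quad\text{for all }u\ge \mathrm e^{-cm/l}.\tag{14}$$

Here $X$ is any vector independent of $Q$ whose coordinates are i.i.d., centered, of variance one, and of subgaussian moment at most $C$.

Indeed, the rank follows from (13). By [9, Theorem 4.3], with probability at least $1-\mathrm e^{-cm}$, the essential least common denominator of $H^\perp$ with parameters $c\sqrt m$ and $c$ is at least $c\sqrt m\,\mathrm e^{cm/l}$. When $u$ exceeds $\sqrt l$ divided by this denominator, [9, Theorem 4.2] bounds the probability in (14) by $(Cu)^l+C^l\mathrm e^{-cm}$.

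For Gaussian $A$ and $X$, (14) holds almost surely, for all $1\le l\le m$ and $u>0$.

### 4.2. Upper bounds

We first control the kernel on one block of at most $d$ coordinates. Projecting away the other columns, and decoupling the net error, are ideas from [9]. Here they are combined with a lattice approximation of the weighted $\ell_1$ ball. For $J\subset F$, set

$$R_J=\sup\{\|x_J\|_2:\ A_Fx+B\xi=0,\ \|\xi\|_b\le1\}\in[0,\infty].$$

We treat two cases together, with $c_0$ a small constant.

- **Case G:** $A$ is Gaussian, $\sigma=\tau$ and $\zeta=0$.
- **Case S:** $A$ is subgaussian, $d\le c_0m$, $\sigma=\max\{\tau,1/b_1\}$ and $\zeta=C\mathrm e^{-cm}$.

Define $\bar\sigma$ by $\bar\sigma^d=\prod_{i\le d}\max\{\sigma,1/b_i\}$. Then $(\mu\bar\sigma)^d=\prod_i\rho_i$ in Case G. In Case S, $\bar\sigma=\sigma$ and $\mu\bar\sigma=\rho_1$.

**Lemma 1.** *In both cases, if $1\le|J|\le d$ and $r>0$, then*

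$$\mathbb P(R_J>r)\le\big(C\bar\sigma/(r\sqrt d)\big)^d+\zeta.$$

*Proof.* Put $p=|J|$, $l=d+p-1$ and $\delta=\sqrt2\sigma/(r\sqrt d)$. We may assume $\delta\le1/2$, since otherwise the bound is trivial. Let $Q$ project onto the orthogonal complement of the columns in $F\setminus J$. Condition on these columns, and suppose that $Q$ has rank $l$ and satisfies (14). In Case S, suppose for now that $\delta\ge\delta_0:=\mathrm e^{-cm/(2d)}$, with $c$ as in (14).

*Step 1: rounding.* Suppose $R_J>r$, and take a witness $(x,\xi)$. Let $z=x_J$, let $i_*$ index its largest entry in absolute value, and put $s=\lfloor\|z\|_2^2/z_{i_*}^2\rfloor\in[p]$. Rescale so that $z_{i_*}=s^{-1/2}$. Then

$$1\le\|z\|_2\le\sqrt2,\qquad\sigma\|\xi\|_b\le\delta\sqrt d,\qquad Q(A_Jz+B\xi)=0.$$

Keep $z_{i_*}$, and round the other entries of $z$ toward zero to multiples of $\delta/\sqrt p$. Round $\xi_j$ toward zero to a multiple of $\delta\sqrt{\lambda_j/d}$. Call the results $z'$ and $\xi'$. Then $\|z-z'\|_2\le\delta$, $\|z'\|_2\ge1/2$, and $\xi-\xi'\in\delta\sqrt d\,E$, where

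$$E=\Big\{\Delta:\ |\Delta_j|\le\sqrt{\lambda_j}/d\text{ for all }j,\ \ \sum_{j>d}\sqrt{\lambda_j}|\Delta_j|\le1\Big\}.$$

We used $\sqrt{\lambda_j}\le\sigma b_j$ for $j>d$.

*Step 2: counting.* The number of integer vectors $(n_j)$ with $\sum_j\kappa_j|n_j|\le R$ is at most

$$\mathrm e^{2R}\prod_j\sum_{i\in\mathbb Z}\mathrm e^{-2\kappa_j|i|}=\mathrm e^{2R}\prod_j\coth\kappa_j.$$

For $z'$, take $\kappa_j=\delta$ and $R=\sqrt2p$. Since $\coth\kappa\le1+1/\kappa$, there are at most $C^d\delta^{1-p}$ choices of $(i_*,s,z')$.

For $\xi'$, take $\kappa_j=\sigma b_j\sqrt{\lambda_j}$ and $R=d$. The factors with $j\le d$ have product at most $(2\bar\sigma/\sigma)^d$. For $j>d$ we have $\coth\kappa_j\le\coth\lambda_j\le1+3\mathrm e^{-2\lambda_j}$, and

$$\sum_{j>d}\mathrm e^{-2\lambda_j}\le d.\tag{15}$$

The total number of choices is therefore at most $C^d\delta^{1-p}(\bar\sigma/\sigma)^d$.

*Step 3: rounding errors.* Fix one choice. Sort $J\setminus\{i_*\}$ by decreasing $|z'_i|$, and assign its elements alternately to $J_1$ and $J_2$. Put $J_0=\emptyset$. Since $z'_{i_*}$ is the largest entry,

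$$\|z'_{J\setminus J_\nu}\|_2^2\ge\|z'\|_2^2/2\ge1/8,\qquad\nu=0,1,2.$$

Let $\Theta_0=\sup_{\Delta\in E}\|QB\Delta\|_2$, and let $\Theta_\nu=\|QA_{J_\nu}\|/\sqrt d$ for $\nu=1,2$. If a witness rounds to our choice, then for some $\nu$

$$\|Q(A_Jz'+B\xi')\|_2\le3\delta\sqrt d\,\Theta_\nu.\tag{16}$$

We claim that $\mathbb E\mathrm e^{d\Theta_\nu/4}\le C^d$. For $\nu=1,2$, the norm $\|QA_{J_\nu}\|$ is at most four times the maximum of its bilinear form over two $1/2$-nets. This is a maximum of at most $5^{l+p}$ variables of subgaussian moment at most $C$, which gives the claim.

For $\nu=0$, fix a unit vector $f$ in the range of $Q$. The variables $g_j=\langle B_j,f\rangle$ are independent and subgaussian. For any $M>0$,

$$d\sup_{\Delta\in E}\sum_jg_j\Delta_j\le Md+\sum_{j\le d}|g_j|+\sum_{j>d}\sqrt{\lambda_j}\big(|g_j|-M\sqrt{\lambda_j}\big)_+.$$

The exponential of the $j$th term in the last sum has mean at most $1+2\mathrm e^{(C-M)\lambda_j}$. Take $M=C+2$. By (15), the exponential of the right side has mean at most $C^d$. Summing over $f$ in a $1/2$-net of size at most $5^l$ proves the claim. Since $l<2d$, it follows that $\mathbb E\max\{1,\Theta_\nu\}^l\le C^d$.

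*Step 4: decoupling.* Condition also on $B$ and $A_{J_\nu}$, which fixes $\Theta_\nu$. Apply (14) with

$$X=A_{J\setminus J_\nu}z'_{J\setminus J_\nu}/\|z'_{J\setminus J_\nu}\|_2,\qquad u=9\delta\max\{1,\Theta_\nu\}.$$

After averaging over $B$ and $A_{J_\nu}$, the event (16) has probability at most $C^d\delta^l$. Since $l+1-p=d$, the union bound gives $(C\delta\bar\sigma/\sigma)^d$. Adding the probability of the exceptional event for $Q$ proves the estimate.

It remains to treat $\delta<\delta_0$ in Case S. Monotonicity in $r$ gives the bound $(C\delta_0)^d+C\mathrm e^{-cm}$. For small $c_0$ this is exponentially small in $m$, and it is absorbed into $\zeta$. ∎

To combine the blocks, we use the sorting device of [10] and the triangle inequality in weak $L^d$. The latter also appears in work on singular values, for example [11].

**Proposition 1.** *In both cases, $P_{\rm f}\le(C\mu\bar\sigma)^d+Cm\zeta$.*

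*Proof for $d\ge2$.* Sort $F$ by decreasing $a_i$, and cut it into consecutive blocks $I_1,I_2,\dots$ of size $d$. The last block may be shorter. Since $\|a_{I_{s+1}}\|_2\le\|a_{I_s}\|_1/\sqrt d$, we have $\sum_s\|a_{I_s}\|_2\le\mu\sqrt d$. Let $p_s$ be proportional to $\|a_{I_s}\|_2$, with sum one.

Set $U_s=R_{I_s}\sqrt d/(C\bar\sigma)$, so that $\mathbb P(U_s>u)\le u^{-d}+\zeta$. By (11) and Cauchy–Schwarz, failure implies that some $U_s$ is infinite or that

$$\sum_sp_sU_s\ge1/(C\mu\bar\sigma).$$

Outside an event of probability $2m\zeta$, all $U_s$ are finite and at most $\zeta^{-1/d}$, which is read as $\infty$ in Case G. The variables $U'_s=U_s\mathbf 1\{U_s\le\zeta^{-1/d}\}$ satisfy $\mathbb P(U'_s>u)\le2u^{-d}$ for all $u>0$. Hence

$$\mathbb P\Big(\sum_sp_sU'_s\ge u\Big)\le\frac2u\sum_sp_s\,\mathbb E(U'_s-u/2)_+\le2(2/u)^d.$$

Take $u=1/(C\mu\bar\sigma)$.

*Proof for $d=1$.* Now $A_F$ is square and $\bar\sigma=\tau$. Let $X_i$ be the rows of $A_F^{-1}$, and put $Z^2=m^{-1}\sum_i\|X_i\|_2^2$. Set $Z=\infty$ if $A_F$ is singular.

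If $Z<\infty$, then $R_{\{i\}}=\max_j|\langle X_i,B_j\rangle|/b_j$. Since $\tau b_j\ge\sqrt{\ln(\mathrm ej)}$, a union bound gives $\mathbb E[R_{\{i\}}^2\mid A_F]\le C\tau^2\|X_i\|_2^2$. The columns of $A_F$ are exchangeable, so $\mathbb E[\|X_i\|_2^2\mid Z]=Z^2$. Failure forces $\|a\|_1\sum_ia_iR_{\{i\}}^2\ge1$. By Markov's inequality,

$$P_{\rm f}\le\mathbb E\min\{1,C\mu^2\tau^2Z^2\}.$$

It suffices to show that $\mathbb P(Z>u)\le C/u+m\zeta$ and to integrate.

In Case S, the $i$th smallest singular value of $A_F$ is at least the least singular value of its first $m-i+1$ columns. By (13), it exceeds $\eta i/(2\sqrt m)$ for all $i$, except with probability $C\eta+m\mathrm e^{-cm}$. On that event $Z\le3/\eta$.

In Case G, let $g$ be an independent standard Gaussian vector. Then $\|A_F^{-1}g\|_2$ has the law of a ratio $\chi_m/\chi_1$ of independent variables. Given $A_F$, it exceeds $Z\sqrt{m/2}$ with probability at least $1/12$, by the Paley–Zygmund inequality. Hence $\mathbb P(Z>u)\le12\,\mathbb P(\chi_m/\chi_1>u\sqrt{m/2})\le C/u$. ∎

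We also need the effect of enlarging $F$. For $1\le d'\le d$, add to $F$ the indices of $b_1,\dots,b_{d-d'}$. The new parameters satisfy $\mu'\le(d/d')\mu$. They also satisfy $\tau'\le\sqrt{d/d'}\,\tau$, because $\ln(\mathrm ej/d')\le(d/d')\ln(\mathrm ej/d)$ for $j\ge d$. Thus

$$\rho'_i\le(d/d')^{3/2}\rho_{d-d'+i},\qquad i\le d'.\tag{17}$$

**Proof of Theorem 1.** If $d\le c_0m$, the first bound in (6) is Proposition 1. Otherwise take $d'=\lfloor c_0m\rfloor$. We may assume $d'\ge1$, since (6) is trivial for bounded $m$. Then $d/d'\le C$, and (17) gives $P_{\rm f}\le(C\rho_1)^{d'}+C\mathrm e^{-cm}$. If $C\rho_1\le1/\mathrm e$, the first term is exponentially small in $m$. If not, the bound $(\mathrm eC\rho_1)^d$ is trivial.

For the second bound we may assume $d\ge C_1D$, with $C_1$ large. Let $t$ attain (5). Then $t>0$, since $D<N$, and $\mu t\le2\sqrt{D/d}$. Also $j\psi(tb_j)\le D$, so (4) gives

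$$t^2b_j^2\ge\ln(cj/D)\ge\lambda_j\qquad\text{for }j\ge d/2.$$

Hence $\rho_j\le\mu t$ for $d/2\le j\le d$. With $d'=\lceil d/2\rceil$, (17) yields $\rho'_1\le C\sqrt{D/d}$. The first bound, applied to the enlarged set, now gives the second.

The last assertion follows from (6) if $m<n$. If $m\ge n$, then $A$ is injective except with probability $\mathrm e^{-cm}$, by (13). ∎

**Proof of the upper bound in (9).** Let $d'$ be the number of indices with $\rho_i<1$. If $d'=0$, there is nothing to prove. Otherwise apply Proposition 1 to the enlarged set, and use (17) together with $(d/d')^{d'}\le\mathrm e^d$. ∎

### 4.3. The explicit Gaussian bound

We use Gordon's comparison in the exponential form exploited by Stojnic [6]. We evaluate it in finite dimensions, so that the contribution of $F$ cancels. For convex cones, related Chernoff bounds follow from [5].

**Proof of Theorem 2.** Let $\mathcal U$ be the set of unit vectors $h=(x,\xi)$ with $\sum_ia_i|x_i|\ge\|\xi\|_b$. Put $W=\max_{h\in\mathcal U}\langle g,h\rangle$, with $g$ standard Gaussian. Gordon's comparison [3] states that $\min_{\mathcal U}\|Ah\|_2+\gamma$ stochastically dominates $\chi_m-W$. Here $\gamma$ is standard normal, and $A,\gamma,\chi_m,g$ are independent. By (11), for every $\kappa>0$,

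$$\mathrm e^{\kappa^2/2}P_{\rm f}\le\mathbb E\mathrm e^{-\kappa\chi_m}\;\mathbb E\mathrm e^{\kappa W}.$$

Fix $s>1$, and put $\vartheta=1-s^{-2}$ and $\kappa=(s^2-1)\mathbb E\chi_m/s$. Completing the square and rescaling the density of $\chi_m$ gives

$$\mathbb E\mathrm e^{-\kappa\chi_m}=\mathrm e^{-\kappa^2/(2(s^2-1))}\,s^{-m}\,\mathbb E\mathrm e^{\vartheta(\chi_m-\mathbb E\chi_m)^2/2}.$$

The last expectation equals $\mathbb E\mathrm e^{\sqrt\vartheta\gamma(\chi_m-\mathbb E\chi_m)}$. By Gaussian concentration, it is at most $\mathbb E\mathrm e^{\vartheta\gamma^2/2}=s$. Moreover, $\kappa W\le\kappa^2/(2\vartheta)+\vartheta W^2/2$ and $1/\vartheta=1+1/(s^2-1)$. The terms in $\kappa^2$ cancel, leaving

$$P_{\rm f}\le s^{1-m}\,\mathbb E\mathrm e^{\vartheta W^2/2}.\tag{18}$$

Let $t$ attain (5). Adding $t$ times the constraint that defines $\mathcal U$, and using Cauchy–Schwarz, gives

$$W^2\le\sum_{i\in F}(|g_i|+ta_i)^2+\sum_{j\notin F}(|g_j|-tv_j)_+^2.$$

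Let $\Phi$ be the normal distribution function. For $u\ge0$,

$$\mathbb E\mathrm e^{\vartheta(|\gamma|+u)^2/2}=2s\,\mathrm e^{(s^2-1)u^2/2}\,\Phi(\vartheta su)\le s\exp\Big[\tfrac{s^2-1}2\big(u^2+2\sqrt{2/\pi}\,u\big)\Big].$$

We used $2\Phi(x)\le\mathrm e^{\sqrt{2/\pi}\,x}$ for $x\ge0$, and $\vartheta s\le s^2-1$.

For $X=(|\gamma|-u)_+$, integration by parts gives $\mathbb EX^{2p+2}\le(2p+1)\mathbb EX^{2p}$ for $p\ge1$. Thus $\mathbb EX^{2p}\le\psi(u)\,\mathbb E\gamma^{2p}$, and

$$\mathbb E\mathrm e^{\vartheta X^2/2}\le1+(s-1)\psi(u)\le\mathrm e^{(s^2-1)\psi(u)/2}.$$

Substitution in (18) yields $P_{\rm f}\le s^{-\ell}\mathrm e^{(s^2-1)D/2}$. The choice $s^2=\ell/D$ proves (7).

The right side of (7) equals $\exp[-\frac D2\varphi(\ell/D-1)]$, where $\varphi(x)=(1+x)\ln(1+x)-x$. The standard bound $\varphi^{-1}(u)\le\sqrt{2u}+u/3$ gives (8). ∎

### 4.4. Lower bounds

Here $A$ is Gaussian and $F=\Lambda$. Let $G_1,\dots,G_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Define

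$$\mathcal K=\mathrm{conv}\{\pm G_j/b_j\},\qquad\varrho=\max\{r:\ re_1\in\mathcal K\}.$$

**Lemma 2.** *There is a variable $Y>0$ with $\mathbb EY^{d/2}\le C^d$ such that, with $Y,\chi_d,\varrho$ independent,*

$$P_{\rm f}\ge\mathbb P\big(\mu\varrho\ge Y\chi_d/\sqrt d\big).$$

*Proof.* Suppose first that $\|a\|_1<2\sqrt d\|a\|_2$, so that $\mu\le3\|a\|_2/\sqrt d$. By (11), the NSP fails if $A_\Lambda x=B\xi$ has a solution with $\langle a,x\rangle=1$ and $\|\xi\|_b\le1$. Project this equation onto the orthogonal complement of $A_\Lambda(a^\perp)$, which has dimension $d$. Solvability becomes the condition $g/\|a\|_2\in\mathcal K$, where $g$ is standard Gaussian and independent of $\mathcal K$. This has probability $\mathbb P(\chi_d\le\|a\|_2\varrho)$, so $Y=3$ works.

Now suppose that $\|a\|_1\ge2\sqrt d\|a\|_2$. Then $k\ge4d$ and $\mu\le3\|a\|_1/(2d)$. Write $A_\Lambda=\tilde AO$, where $\tilde A$ is Gaussian and $O$ is an independent Haar orthogonal matrix.

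Let $f$ be a unit left singular vector of $\tilde A$ for its least singular value $s_{\min}$. The span of $f$ and $\mathrm{Ker}(\tilde A^\top)$ has dimension $d$ and is independent of $B$. Hence there is $\xi$ with $\|\xi\|_b\le1$ such that $B\xi$ projects to $\varrho f$ in this space. Here $\varrho$ has the law defined above and is independent of $\tilde A$.

It follows that $B\xi=\tilde A\tilde x$ with $\|\tilde x\|_2\ge\varrho/s_{\min}$. The direction $\theta$ of $O^\top\tilde x$ is uniform and independent of $(\tilde A,B)$. Thus the NSP fails if

$$\varrho\sum_ia_i|\theta_i|\ge s_{\min}.\tag{19}$$

Write $\tilde A=[g,A']$, and test it on the vector $(1,-A'^\dagger g)$. The image has norm $\chi_d$ and this norm is independent of $A'^\dagger g$. Also, $\|A'^\dagger g\|_2$ has the law of $\chi_{k-1}/\chi_{d+1}$. Therefore $s_{\min}$ is stochastically at most $\chi_d\chi_{d+1}/\chi_{k-1}$, with independent factors. By (19), we may take

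$$Y=\frac32\cdot\frac{\chi_{d+1}}{\sqrt d}\cdot\frac{\sqrt k}{\chi_{k-1}}\cdot\frac{\|a\|_1}{\sqrt k\sum_ia_i|\theta_i|}.$$

By (12), only the moment of the last factor remains to be bounded. The $d$ largest $a_i$ sum to at most $\|a\|_1/2$. The others, indexed by $I$, have sum $M\ge\|a\|_1/2$ and are each at most $M/d$. For a standard Gaussian vector $g\in\mathbb R^k$, the AM–GM and Jensen inequalities give

$$\mathbb E\Big(\sum_ia_i|g_i|\Big)^{-d/2}\le M^{-d/2}\prod_{i\in I}\big(\mathbb E|g_i|^{-1/2}\big)^{da_i/M}\le C^d\|a\|_1^{-d/2}.$$

Finally, write $g=\chi_k\theta$ and use $\mathbb E\chi_k^{-d/2}\ge k^{-d/4}$. ∎

The logarithmic scale in the next lemma is that of Gluskin's estimates for Gaussian polytopes [12].

**Lemma 3.** *(a) If $2d\le j\le N$, then $\mathbb E\varrho^{-d/2}\le C^d(b_j/\sqrt{\lambda_j})^{d/2}$.*

*(b) We have $\mathbb E\min\{1,\mu\varrho\}^d\ge c^d\prod_{i\le d}\min\{1,\rho_i\}$.*

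*Proof.* (a) Form $2d$ disjoint groups of $s=\lfloor j/(2d)\rfloor$ vectors among $G_1,\dots,G_j$. From each group, select the vector whose first coordinate is largest in absolute value. Let $\gamma\in\mathbb R^{2d}$ be the first row of the selected matrix. Its other $d-1$ rows are Gaussian and independent of $\gamma$. Let $\Pi$ project onto their kernel, which has dimension $d+1$.

The coefficients $\Pi\gamma/\|\Pi\gamma\|_2^2$ combine the selected vectors into $e_1$. Hence

$$b_j\varrho\ge\frac{\|\Pi\gamma\|_2}{\sqrt{2d}}\ge\frac{\|\Pi\gamma\|_2}{\|\gamma\|_2}\prod_{i=1}^{2d}|\gamma_i|^{1/(2d)}.$$

The ratio on the right is independent of $\gamma$. Its moment of order $-d/2$ is $\mathbb E\chi_{d+1}^{-d/2}/\mathbb E\chi_{2d}^{-d/2}\le C^d$.

The $|\gamma_i|$ are independent maxima of $s$ half-normal variables. For $s\ge2$, splitting at $\sqrt{\ln s}$ gives

$$\mathbb E|\gamma_i|^{-1/4}\le(\ln s)^{-1/8}+C\,\mathbb P\big(|g|\le\sqrt{\ln s}\big)^{s-1}\le C\lambda_j^{-1/8}.$$

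The final bound also holds for $s=1$. Multiplying these estimates proves (a).

(b) Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. By polar coordinates and rotation invariance, the expectation in (b) equals $\mathbb E\,\mathrm{vol}(\mu\mathcal K\cap\mathcal B)/\mathrm{vol}(\mathcal B)$.

Put $G=[G_1,\dots,G_d]$. The variable $|\det G|$ is a product of independent $\chi_1,\dots,\chi_d$. By (12) with $q=1/2$, the bound $\mathbb E\|G\|\le2\sqrt d$, and Markov's inequality, the event

$$|\det G|\ge(c\sqrt d)^d,\qquad\|G\|\le C\sqrt d$$

has probability at least $1/2$. Condition on such a $G$. For a small constant $c_1$, consider

$$\mathcal Z=\{Gt:\ |t_i|\le c_1\min\{1,\rho_i\}/d\}.$$

Then $\mathcal Z\subset\mathcal B$ and $\mathrm{vol}(\mathcal Z)\ge c^d\,\mathrm{vol}(\mathcal B)\prod_i\min\{1,\rho_i\}$. By Fubini's theorem, it suffices to show that each point $Gt\in\mathcal Z$ lies in $\mu\mathcal K$ with conditional probability at least $1/2$.

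Let $j_*$ attain $\tau$. If $j_*<3d$, then $\rho_i\le2\mu/b_i$ for all $i\le d$. So $\sum_ib_i|t_i|\le\mu$, and $Gt\in\mu\mathcal K$.

If $j_*\ge3d$, write $t=t'+t''$, where $t'$ keeps the coordinates with $1/b_i\ge\tau$. Then $Gt'\in\frac\mu2\mathcal K$ and $\|Gt''\|_2\le Cc_1\mu\tau$. Apply (a) and Markov's inequality to $G_{d+1},\dots,G_{j_*}$, which are independent of $G$. Since $\lambda_{j_*-d}\ge\lambda_{j_*}/2$, any fixed vector of norm at most $c\tau$ lies in $\mathcal K$ with conditional probability at least $1/2$. For small $c_1$, this applies to $2Gt''/\mu$, and then $Gt\in\mu\mathcal K$. ∎

**End of the proof of Theorem 3.** In Lemma 2, $Y\le C$ with probability at least $1/2$. By (12), it follows that $P_{\rm f}\ge c^d\,\mathbb E\min\{1,\mu\varrho\}^d$. Lemma 3(b) gives the lower bound in (9).

For (10) we may assume $D\ge16d$, so that $N\ge2d$. Put $\hat\tau=\max_{j\ge2d}\sqrt{\lambda_j}/b_j$. Lemma 2, Lemma 3(a) and Markov's inequality give

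$$1-P_{\rm f}\le C^d(\mu\hat\tau)^{-d/2}.$$

Take $t=2\hat\tau$ in (5). By (4) and (15), the sum there is at most $3d$. Therefore

$$D\le d\big(3+4\mu\hat\tau+4\mu^2\hat\tau^2\big)\le4d(1+\mu\hat\tau)^2.$$

Hence $\mu\hat\tau\ge\frac14\sqrt{D/d}$, which proves (10). ∎

## 5. A NUMERICAL EXAMPLE

We evaluate the bounds for the first experiment of [1]. There $A$ is Gaussian, $n=1000$, $k=70$, $K=76$, $\omega=10^{-5}$ and $\Lambda\subset T=\mathrm{supp}(w)$. The weights outside $T$ exceed $0.999$.

With $F=T$ and $t=6.5$, (4) and (5) give $D<0.0073$. For $m=80$ we have $\ell=3$, and (7) yields

$$P_{\rm f}\le(\mathrm eD/3)^{3/2}<6\cdot10^{-4}.$$

Theorem 2 thus proves recovery at the value $m=80$ observed in [1]. For $\epsilon=10^{-3}$, condition (11) of [1] requires more than 150 measurements, even if both of its unspecified constants are set to zero.

## 6. CONCLUDING REMARKS

For a fixed support and arbitrary positive weights, the Gaussian overhead $m-k+1$ at confidence $1/2$ has order $1+D_\Lambda$. An overhead of the same order suffices for every i.i.d. subgaussian ensemble. The converse bounds are proved only for Gaussian matrices, which is enough to show that the order cannot be improved over the subgaussian class. We have not determined the best constant in front of $D_\Lambda$. For equal weights and proportional sparsity, [6] shows that it can be slightly smaller than the value one in (8).
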